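# Limited Promotions for Substitutable Items with Random Profits: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When items are substitutes and each has one promotion price, the pairwise formulation *App*(2) of the promotion optimization problem reduces to a linear program. A limit on the total number of promotions makes it NP-hard. We ask when the hardness survives if this limit is the only business rule, the unilateral profits of the $N$ candidate promotions are independent random variables, and the substitution pattern is arbitrary. The answer depends on $\alpha=\varphi D$, where $\varphi$ bounds the density of a unilateral profit and $D$ bounds the total pairwise contribution of a candidate. In expectation, the relaxation is fractional for at most a fraction $\alpha$ of the limits. If $\alpha<1$ and the noise has a Lipschitz log-density and bounded mean deviation, standard branch and bound solves the problem for every limit in polynomial time with high probability. This extends to Gaussian noise when the means are bounded and the limit is linear in $N$. If $\alpha>1$ and the noise is logistic, Laplace, or Gaussian, no polynomial-time algorithm comes within $N^{1-\gamma}$ of the optimal profit for every substitution pattern, for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For these distributions, the threshold is therefore exactly $\alpha=1$.

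**Keywords:** promotions • integer optimization • branch and bound • smoothed analysis

## 1. Introduction

A category manager rarely gets to run every promotion that would pay for itself. Flyer space is scarce, and frequent deals erode the image of the store, so the number of promotions is capped. The manager must then choose a set of promotions that work well together.

Cohen et al. (2021) model this choice through *App*(2), an integer program built from the contributions of single promotions and of pairs. They prove that its linear programming (LP) relaxation is integral for substitutable items with two prices and no business rules. A cap on the number of promotions destroys this property, and the capped problem contains the densest $k$-subgraph problem. Their experiments are more encouraging. On small random instances with a cap, the relaxation is often tight, especially when the cap is small or large (their Figure 6).

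This contrast raises the question that we study. *If the items differ randomly, how strong must substitution be before a promotion limit makes the problem hard?* Substitution encourages the retailer to promote competing items together, whereas random differences encourage ranking the items one by one. We locate the point at which the first effect makes the problem intractable.

### 1.1. Contributions

We consider substitutes, two prices, additively separable demand, and one limit on the number of promotions. The unilateral contributions are independent, with densities at most $\varphi$. The pairwise contributions are arbitrary nonnegative numbers that sum to at most $D$ for each candidate. We write $\alpha=\varphi D$.

- **We quantify how often the relaxation is tight.** At most $\alpha N$ limits give a fractional relaxation, in expectation. For $\alpha<1$, identically distributed candidates, and evenly spread small cross-effects, we obtain the exact asymptotic frequency as a function of the limit (Theorem 1).
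- **We show that branch and bound is polynomial when $\alpha<1$.** The result holds with high probability for all limits at once, for arbitrary means, and for any choice of branching variables. It requires Lipschitz log-densities with bounded mean deviation, such as logistic or Laplace noise (Theorem 2). Gaussian noise is covered for bounded means and limits of order $N$ (Corollary 1).
- **We show that the problem is hard when $\alpha>1$.** For a class of symmetric unimodal distributions that includes these three, even an additive error of $N^{1-\gamma}$ is unattainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

### 1.2. Literature Review

**1.2.1. Promotion Optimization.** Cohen et al. (2017) treat a single item, and Cohen et al. (2021) introduce the formulation used here. He and Tawarmalani (2024) extend LP exactness for substitutes to general price ladders, again without business rules. Under a cardinality constraint, parametric minimum cuts solve the problem for some values of the limit (Fujishige 1980, Gallo et al. 1989, Nagano et al. 2011). We estimate how many values these are and solve the remaining ones.

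**1.2.2. Random Integer Programs.** Beier and Vöcking (2006) relate smoothed polynomial time to pseudopolynomial time for binary programs with linear objectives. Building on Dyer and Frieze (1989), Dey et al. (2023) and Borst et al. (2023) prove polynomial bounds for branch and bound on random linear binary programs with a fixed number of constraints. We use the argument of Dey et al. that bounds the tree by the number of near-optimal solutions. Their estimates rely on a separable Lagrangian, which a quadratic objective does not have.

Gamarnik et al. (2014) give approximation schemes for unconstrained pairwise problems with random rewards, on bounded-degree graphs with sufficiently weak interactions. Our guarantee is exact, includes a global constraint, allows unbounded degree, and holds up to the hardness threshold. Our Lemma 2 restores the edges of a deleted vertex one at a time, as they and Weitz (2006) do.

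**1.2.3. Statistical Physics.** Our problem is the ground state problem of the random-field Ising ferromagnet with a constraint on its magnetization. The value $\alpha=1$ is the mean-field critical point for avalanches (Sethna et al. 1993). With equal cross-effects and uniform noise, Theorem 1(b) corresponds to the cluster-count law of Vysotsky (2008) for sticky particles. Our proof instead uses the divergence identity behind degrees-of-freedom formulas for the fused lasso (Tibshirani and Taylor 2012).

Carlson et al. (2022) establish computational thresholds for sampling the fixed-magnetization Ising model at positive temperature without random fields. Like theirs, our reduction follows Sly (2010) in using gadgets with two stable states. To our knowledge, no sharp threshold was known for the optimization problem studied here.

**1.2.4. Structure of the Paper.** Section 2 sets up the model, Section 3 contains the results, Section 4 interprets them, and Section 5 concludes. Proofs not given in the text appear in the appendix.

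## 2. Problem Formulation

A *candidate* is an item–period pair that may be promoted, and $N$ is the number of candidates. Each item has a regular price and one promotion price. Demand is additively separable in the item's current price, its past prices, and the current prices of other items, and it is nondecreasing in the last two. The gain in profit from promoting a set $S$ is then exactly

$$F(S)=\sum_{i\in S}a_i+\sum_{\{i,j\}\subseteq S}b_{ij},\qquad b_{ij}=b_{ji}\ge0 .$$

Indeed, each pairwise coefficient is a sum of terms of the form (discount) × (demand lost to another promotion); see Lemma 1 and Corollary 1 of Cohen et al. (2021). We set $b_{ii}=0$ and write $b(S)$ for the second sum, $b(i,S)=\sum_{j\in S}b_{ij}$, and $D_i=\sum_j b_{ij}$.

### 2.1. Assumptions

A random shock to a candidate's own promotional demand changes $a_i$ and leaves all $b_{ij}$ unchanged. We therefore fix the $b_{ij}$ and draw the $a_i$ at random. The retailer observes all coefficients before optimizing.

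**Assumption 1.** *The $a_i$ are independent, with densities $f_i\le\varphi$, and $D_i\le D$ for all $i$.*

**Assumption 2.** *Each $f_i$ is positive on $\mathbb R$, the function $\log f_i$ is $\Lambda$-Lipschitz, and $\mathbb E|a_i-\mu_i|\le R$ for some number $\mu_i$.*

The positive constants $\varphi,D,\Lambda,R$ do not depend on $N$, and the $\mu_i$ are unrestricted. We put $\alpha=\varphi D$ and $\omega=\Lambda D$.

### 2.2. The Problem with a Promotion Limit

Given an integer $L\in\{0,\dots,N\}$, the retailer maximizes $F(S)$ subject to $|S|\le L$. We denote the optimal value by $\mathrm{OPT}$. The relaxation of *App*(2) is

$$\begin{aligned}\max\ \ &\sum_i a_ix_i+\sum_{i<j}b_{ij}x_{ij}\\ \text{s.t.}\ \ &\sum_i x_i\le L,\qquad 0\le x_i\le1,\\ &\max\{0,x_i+x_j-1\}\le x_{ij}\le\min\{x_i,x_j\}.\end{aligned}$$

A limit $L$ is *tight* if this program has an integral optimal solution, and *fractional* otherwise. The *integrality gap* is its value minus $\mathrm{OPT}$.

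By *branch and bound* we mean the standard algorithm that selects an open node of largest LP value and branches on any fractional $x_i$.

## 3. Solution Approach

Charge a fee $\lambda$ per promotion, and let

$$F_\lambda(S)=F(S)-\lambda|S|,\qquad V(\lambda)=\max_S F_\lambda(S).$$

We use the following standard facts.

- Without the limit, the relaxation has an integral optimum, also after fixing some $x_i$ to 0 or 1 (Rhys 1970).
- The function $F_\lambda$ is supermodular. Hence its smallest maximizer $S_\lambda$ grows when $\lambda$ decreases or any $a_i$ increases, and maximizing over some of the variables preserves supermodularity (Topkis 1978).

Define the *entry fee* $u_i=\sup\{\lambda:i\in S_\lambda\}$. The smallest and largest maximizers of $F_\lambda$ are $\{i:u_i>\lambda\}$ and $\{i:u_i\ge\lambda\}$. Candidates with the same entry fee form a *block*, and $B_i$ denotes the block of $i$.

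**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) $b(i,\{j:u_j>u_i\})\le u_i-a_i\le b(i,\{j:u_j\ge u_i\})$. In particular, $0\le u_i-a_i\le D_i$.*

*(b) Almost surely, $L$ is fractional if and only if the $L$th and $(L+1)$st largest entry fees are equal and positive.*

*(c) The entry fee $u_i$ is Lipschitz in $a$, and $\partial u_i/\partial a_i=1/|B_i|$ for almost every $a$.*

### 3.1. Integrality of *App*(2)

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) The expected number of fractional limits is at most $\varphi\sum_iD_i\le\alpha N$.*

*(b) Consider a sequence of instances with $\alpha<1$, $\min_iD_i\to D$, and $(\log N)\max_{i,j} b_{ij}\to0$. Suppose all $a_i$ have the same fixed density $f$, which is continuous and positive on an open interval and zero outside it. Define $Q(s)$ by $\mathbb P(a_i>Q(s))=s$. If $0<s_1<s_2<1$ and $Q(s_2)+Ds_2>0$, then*

$$\frac1N\,\mathbb E\,\#\{L\in[s_1N,s_2N]:L\text{ is fractional}\}\longrightarrow D\int_{s_1}^{s_2}f(Q(s))\,ds .$$

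The condition on $s_2$ says that the limits under consideration are binding.

**Proof of part (a).** By Lemma 1(b), a block $B$ accounts for at most $|B|-1$ fractional limits. Their total number is thus at most $\sum_i(1-1/|B_i|)$.

Fix all coefficients except $a_i=z$, and put $p_i(z)=u_i-z$. By Lemma 1, $p_i$ is Lipschitz, takes values in $[0,D_i]$, and satisfies $-p_i'=1-1/|B_i|\ge0$ almost everywhere. Therefore

$$\mathbb E\big[1-1/|B_i|\ \big|\ a_{-i}\big]=\int f_i(z)\,(-p_i'(z))\,dz\le\varphi D_i .$$

Summing over $i$ gives the result. □

### 3.2. Branch and Bound When $\alpha<1$

A constant fraction of the limits can thus be fractional. The next theorem shows that these limits are also easy.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\alpha<1$. There is a constant $C=C(\varphi,D,\Lambda,R)$ such that, for $N\ge2$, the following holds with probability at least $1-C/N$. For every limit $L$, the integrality gap is at most $C\log N$, and branch and bound finds an optimal plan using at most $N^C$ nodes.*

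**Proof.** We use three lemmas. The first says that a small reduction in the fee brings in few candidates. It is the only one that needs $\alpha<1$.

**Lemma 2.** *Suppose that Assumption 1 holds and $\alpha<1$. Let $\tau=e^{\alpha-1}/\alpha>1$ and $\delta=D/N$. For every $\lambda$,*

$$\mathbb E\,\tau^{|S_{\lambda-\delta}\setminus S_\lambda|}\le e .$$

The second lemma supplies candidates that are cheap to add. For $j\notin S_\lambda$, let $y_j=\lambda-a_j-b(j,S_\lambda)$ be the decrease in $F_\lambda$ caused by adding $j$ to $S_\lambda$. Put $\rho(\lambda)=\sum_if_i(\lambda)$ and $K=28e^{4\omega}$.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Let $k$ be a positive integer with $\rho(\lambda)\ge Kk/D$. With probability at least $1-2^{1-k}$, at least $k$ candidates $j\notin S_\lambda$ satisfy $y_j\le Kk/\rho(\lambda)$.*

The third lemma counts the near-optimal sets

$$\mathcal N(\lambda,\Gamma)=\{S:F_\lambda(S)\ge V(\lambda)-\Gamma\}.$$

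**Lemma 4.** *Suppose that Assumptions 1 and 2 hold. For every $\lambda$, $\Gamma\ge0$, and $\beta\ge2\Lambda$,*

$$\mathbb E\,|\mathcal N(\lambda,\Gamma)|\le\exp\big(3\beta\Gamma+4e^{\omega}\rho(\lambda)/\beta\big).$$

*Step 1: A likely event.* Choose $k=O(\log N)$ with $\tau^{-k}\le N^{-5}$ and $2^{-k}\le N^{-5}$. Call $\lambda$ *dense* if $\rho(\lambda)\ge Kk/D$. Define

$$\eta(\lambda)=\begin{cases}Kk/\rho(\lambda)&\text{if $\lambda$ is dense,}\\ 2D&\text{otherwise,}\end{cases}\qquad \Gamma(\lambda)=k\,\eta(\lambda).$$

In both cases, $\eta\le2D$ and $\eta\rho\le2Kk$. Lemma 4 with $\beta=(1+4\omega)/\eta\ge2\Lambda$ gives $\mathbb E|\mathcal N(\lambda,\Gamma(\lambda))|\le e^{O(k)}$.

Let $\mathcal G$ consist of 0 and the positive multiples of $\delta$ within distance $RN^2+2D$ of some $\mu_i$. Then $|\mathcal G|=O(N^4)$. By the lemmas and Markov's inequality, with probability $1-O(1/N)$ we have $|a_i-\mu_i|\le RN^2$ for all $i$, and the following hold for all $\lambda\in\mathcal G$:

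(i) $|S_{\lambda-\delta}\setminus S_\lambda|<k$.

(ii) If $\lambda$ is dense, at least $k$ candidates outside $S_\lambda$ have $y_j\le\eta(\lambda)$.

(iii) $|\mathcal N(\lambda,\Gamma(\lambda))|\le N^5e^{O(k)}=N^{O(1)}$.

*Step 2: A good plan.* Given $L$, let $\lambda$ be the least nonnegative multiple of $\delta$ with $|S_\lambda|\le L$. We claim that $\lambda\in\mathcal G$ and that there is a set $Y$ with

$$Y\in\mathcal N(\lambda,\Gamma(\lambda)),\qquad |Y|\le L,\qquad \lambda(L-|Y|)=0. \tag{1}$$

If $\lambda=0$, take $Y=S_0$. Otherwise, $|S_{\lambda-\delta}|>L$. Some $u_i$ then lies in $(\lambda-\delta,\lambda]$, so $\lambda\in\mathcal G$ by Lemma 1(a). By (i), $L-|S_\lambda|<k$.

There are at least $L-|S_\lambda|$ candidates outside $S_\lambda$ with $y_j\le\eta(\lambda)$. For dense $\lambda$, this follows from (ii). For other $\lambda$, each $j\in S_{\lambda-\delta}\setminus S_\lambda$ has $a_j\ge\lambda-\delta-D$, and hence $y_j\le2D$.

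Add $L-|S_\lambda|$ such candidates to $S_\lambda$. Because $b_{ij}\ge0$, the decrease in $F_\lambda$ is at most the sum of their $y_j$, which is at most $\Gamma(\lambda)$. This proves (1).

*Step 3: The tree.* We argue as in Dey et al. (2023). By (1),

$$\mathrm{OPT}\ge V(\lambda)+\lambda L-\Gamma(\lambda).$$

Dualizing the limit shows that the LP value of a node is at most $\lambda L+\max F_\lambda(S)$, where $S$ ranges over the sets that agree with the variables fixed at the node. At the root, this bounds the integrality gap by $\Gamma(\lambda)\le2Dk$.

The algorithm never branches at a node whose LP value is below $\mathrm{OPT}$. Every node at which it branches therefore agrees with some member of $\mathcal N(\lambda,\Gamma(\lambda))$. No set agrees with two nodes of the same depth, and branching occurs at depths $0,\dots,N-1$. The tree thus has at most $2N|\mathcal N(\lambda,\Gamma(\lambda))|+1$ nodes, which is polynomial by (iii). □

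Each node is one linear program, and finite precision causes no difficulty. Since $\Gamma(\lambda)=\Omega(1/N)$, rounding the coefficients to $O(\log N)$ binary places changes each $F(S)$ by at most $\Gamma(\lambda)/2$. The proof then applies to the rounded instance, with $2\Gamma(\lambda)$ in (iii).

Gaussian densities violate Assumption 2, but only in their tails.

**Corollary 1.** *Fix $\sigma,M,\varepsilon>0$ and $D<\sqrt{2\pi}\,\sigma$. Let the $a_i$ be independent Gaussians with variance $\sigma^2$ and means in $[-M,M]$, and let $D_i\le D$ for all $i$. With probability $1-O(1/N)$, for every $L\ge\varepsilon N$, the integrality gap is $O(\log^2N/N)$ and branch and bound uses $N^{O(1)}$ nodes.*

### 3.3. Hardness When $\alpha>1$

Call a density *regular* if it is continuous, positive, even, and nonincreasing on $[0,\infty)$, has a finite third absolute moment, and can be sampled in time polynomial in the number of bits required. Centered logistic, Laplace, and Gaussian densities with rational scale parameters are regular.

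**Theorem 3.** *Let $f$ be regular, let $Df(0)>1$, and let $\gamma\in(0,1)$. There is a constant $\mu$ with the following property. Let $N$ be even, $L=N/2$, and $a_i=\mu+\xi_i$, where the $\xi_i$ are independent with density $f$. Suppose that a randomized polynomial-time algorithm, for every choice of $b_{ij}\ge0$ with $\max_iD_i\le D$, returns with probability at least $2/3$ a feasible set $S$ with $F(S)\ge\mathrm{OPT}-N^{1-\gamma}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The probability is over both the $\xi_i$ and the algorithm. The proof builds large groups of close substitutes. When $\alpha>1$, each group has two equally attractive promotion intensities, and assigning intensities to groups encodes a minimum bisection. These instances have bounded means and a limit of order $N$, so the theorem complements both Theorem 2 and Corollary 1.

## 4. Insights

### 4.1. Substitution Versus Heterogeneity

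Table 1 expresses the threshold in terms of the scale of the noise. Below it, the number of substitutes per item and the shape of the substitution network do not affect polynomial solvability. Above it, some networks are intractable, although particular ones may remain easy.

**Table 1.** The Computational Threshold

| Noise with scale $\sigma$ | Polynomial with high probability | Hard |
|---|---|---|
| Laplace | $D<2\sigma$ | $D>2\sigma$ |
| Logistic | $D<4\sigma$ | $D>4\sigma$ |
| Gaussian (bounded means, $L\ge\varepsilon N$) | $D<\sqrt{2\pi}\,\sigma$ | $D>\sqrt{2\pi}\,\sigma$ |

### 4.2. Which Limits Are Tight

In the setting of Theorem 1(b), binding limits near $sN$ are tight with asymptotic frequency $1-Df(Q(s))$. For uniform noise, this is the constant $1-\alpha$. For logistic noise, it is the parabola

$$1-4\alpha\,s(1-s).$$

Small and large limits are tight more often because they cut the ranking of candidates where few candidates have similar values. This is the qualitative pattern reported by Cohen et al. (2021). Their instances are small and include complements, so the formula is not a numerical prediction for their experiment.

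## 5. Conclusions

For substitutable items with two prices and a single promotion limit, the product $\alpha=\varphi D$ determines tractability under the noise distributions of Table 1. Below one, branch and bound on *App*(2) is polynomial with high probability. Above one, no efficient method succeeds on all substitution patterns unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not settled the case $\alpha=1$. Our positive results do not cover complements, longer price ladders, or several simultaneous business rules. It also remains open whether some exact polynomial-time algorithm works for all $\alpha<1$ under Assumption 1 alone, which would include uniform noise.

## Appendix. Proofs

**Proof of Lemma 1.** (a) At $\lambda=u_i$, both $\{j:u_j>u_i\}$ and $\{j:u_j\ge u_i\}$ maximize $F_\lambda$. Adding $i$ to the first set or removing it from the second cannot increase $F_\lambda$. These are the two inequalities.

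(b) Three distinct binary vectors are affinely independent. A tie among three sets at some $\lambda$ therefore confines $a-\lambda\mathbf 1$ to an affine subspace of codimension two, and confines $a$ to a hyperplane. Outside finitely many hyperplanes, every $F_\lambda$ thus has at most two maximizers.

If $L\ge|S_0|$, then $S_0$ solves the relaxation, and at most $L$ entry fees are positive. Otherwise, let $\lambda>0$ be the $(L+1)$st largest entry fee. A convex combination of the two maximizers of $F_\lambda$ uses exactly $L$ promotions and attains the dual bound $V(\lambda)+\lambda L$. An integral optimum must therefore be a maximizer of size $L$. One exists exactly when $|\{i:u_i>\lambda\}|=L$.

(c) The map $a\mapsto u$ is monotone, and adding a constant to all $a_i$ adds that constant to all $u_i$. It is therefore 1-Lipschitz in the maximum norm. Outside the hyperplanes above, the chain of maximizers is locally constant in $a$. With $X=\{j:u_j>u_i\}$, we have $u_i=[F(X\cup B_i)-F(X)]/|B_i|$, which gives the derivative. □

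**Proof of Theorem 1(b).** Let $G(z)=\mathbb P(a_i>z)$ and $U(z)=z+DG(z)$. The slope of $U$ lies in $[1-\alpha,1]$.

We have $\sum_jb_{ij}^2=o(1/\log N)$ uniformly in $i$. Hoeffding's inequality on a finite grid of values of $z$, together with monotonicity, gives a sequence $\epsilon=\epsilon_N\to0$ such that, with probability tending to one,

$$\big|b(i,\{j:a_j>z\})-DG(z)\big|\le\epsilon,\qquad \big|N^{-1}\#\{j:a_j>z\}-G(z)\big|\le\epsilon$$

for all $i$ and $z$. By continuity of $G$, the same bounds hold with $a_j\ge z$. After enlarging $\epsilon$, they also survive an arbitrary change to any one $a_i$. We work on this event.

Let $\Delta=\max_j|u_j-U(a_j)|$. Fix $i$, and define $z$ by $U(z)=u_i-\Delta$. Then $u_j\ge u_i$ implies $a_j\ge z$, so Lemma 1(a) gives $u_i\le a_i+DG(z)+\epsilon$. This rearranges to $a_i\ge z+\Delta-\epsilon$. Consequently,

$$U(a_i)\ge U(z)+(1-\alpha)\Delta-\epsilon=u_i-\alpha\Delta-\epsilon .$$

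The same argument with $U(z)=u_i+\Delta$ and the other inequality in Lemma 1(a) gives $U(a_i)\le u_i+\alpha\Delta+\epsilon$. Hence $\Delta\le\epsilon/(1-\alpha)\to0$.

It follows that every block has $o(N)$ members. The candidates ranked between $s_1N$ and $s_2N$ by entry fee have positive entry fees. Up to $o(N)$ exceptions, they are the candidates with $a_i\in[Q(s_2),Q(s_1)]$. By Lemma 1(b), the number of fractional limits in the window is

$$\sum_i\mathbf 1\{Q(s_2)\le a_i\le Q(s_1)\}\,(1-1/|B_i|)+o(N).$$

As in part (a), the conditional expectation of the $i$th summand is $\int_{Q(s_2)}^{Q(s_1)}f\,d(-p_i)$. On our event, the monotone functions $p_i$ converge to $DG$, uniformly in $i$ and $z$. Since $f$ is continuous on the interval, the integrals converge uniformly to

$$D\int_{Q(s_2)}^{Q(s_1)}f(z)^2\,dz=D\int_{s_1}^{s_2}f(Q(s))\,ds .$$

The complementary event contributes $o(N)$ to the expected count. □

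**Proof of Lemma 2.** We prove a stronger statement by induction on the number of candidates.

A *schedule* consists of a deterministic initial vector $z^0$ and finitely many deterministic steps. Step $m$ obtains $z^m$ from $z^{m-1}$ by adding $v_m\ge0$ to one coordinate $i_m$. Let $S^m$ be the almost surely unique maximizer of $F(S)+\sum_{i\in S}z_i^m$. These sets increase with $m$. Put $n_m=|S^m\setminus S^{m-1}|$. If $n_m>0$, then $i_m$ enters at step $m$, because otherwise the step would not change the comparison between $S^{m-1}$ and $S^m$.

Let $c=1/\alpha-1$, so that $\tau e^{c\alpha}-1=c$. We claim that, for every instance satisfying Assumption 1, every schedule, and every set $I$ of steps,

$$\mathbb E\prod_{m\in I}(\tau^{n_m}-1)\le\prod_{m\in I}c\,\varphi\,v_m. \tag{2}$$

This is trivial if $I$ is empty, which covers the case of no candidates. If two steps in $I$ raise the same coordinate, the product on the left vanishes, since a candidate enters only once. We may therefore assume that the candidates $i_m$, $m\in I$, are distinct. Call their set $W$, and let $W^m=\{i_\ell:\ell\in I,\ \ell\le m\}$.

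Construct a schedule for the instance with $W$ deleted as follows.

- Keep the initial values and the steps for coordinates outside $W$.
- Replace each step $m\in I$ by a batch of steps that add $b_{i_mj}$ to coordinate $j$, one for each $j\notin W$.
- Discard the other steps.

Let $\tilde S^m$ be its maximizer at the time corresponding to the end of step $m$. This is the best choice outside $W$ when the choice inside $W$ is fixed to $W^m$. For $m\in I$, let $\tilde n_m=|\tilde S^m\setminus\tilde S^{m-1}|$. None of these quantities depends on $(a_i)_{i\in W}$.

The product in (2) vanishes unless $n_m>0$ for all $m\in I$. On that event, $S^m\cap W=W^m$ at all times. Thus $S^m=W^m\cup\tilde S^m$ at all times, and $n_m=1+\tilde n_m$ for $m\in I$.

Moreover, for $m\in I$, the set $W^{m-1}\cup\tilde S^{m-1}$ is better than $W^m\cup\tilde S^m$ before step $m$ and worse after it. Inside $W$, these sets differ only in $i_m$. Hence $a_{i_m}$ lies in an interval of length $v_m$ determined by $(a_j)_{j\notin W}$. Integrating over the independent variables $(a_i)_{i\in W}$ gives

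$$\mathbb E\prod_{m\in I}(\tau^{n_m}-1)\le\Big(\prod_{m\in I}\varphi v_m\Big)\,\mathbb E\prod_{m\in I}(\tau^{1+\tilde n_m}-1). \tag{3}$$

For a step $\ell$ of the new schedule, let $n'_\ell$ be the number of candidates that enter. Then

$$\tau^{1+\tilde n_m}-1=(\tau-1)+\tau\sum_{J}\prod_{\ell\in J}(\tau^{n'_\ell}-1),$$

where $J$ ranges over the nonempty subsets of batch $m$. Expand the product over $m\in I$. All coefficients are nonnegative and the batches are disjoint, so the induction hypothesis applies to every term. The last expectation in (3) is therefore at most

$$\prod_{m\in I}\Big(\tau\prod_{j\notin W}(1+c\varphi b_{i_mj})-1\Big)\le(\tau e^{c\alpha}-1)^{|I|}=c^{|I|}.$$

This proves (2).

Finally, start from $z^0=-\lambda\mathbf 1$ and raise each coordinate once by $\delta$. Summing (2) over all $I$ gives

$$\mathbb E\,\tau^{\sum_mn_m}\le(1+c\varphi\delta)^N\le e^{c\alpha}\le e.\qquad\square$$

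**Proof of Lemma 3.** Write $\rho=\rho(\lambda)$ and $\eta=Kk/\rho\le D$. Let $r_j=f_j(\lambda)/\mathbb P(a_j\le\lambda)$. Assumption 2 gives

$$r_j\le\Lambda,\qquad \mathbb P(a_j<\lambda-D)\ge e^{-\omega}\,\mathbb P(a_j\le\lambda).$$

Every $j$ with $a_j<\lambda-D$ lies outside $S_\lambda$. The sum $\sum_jr_j\mathbf 1\{a_j<\lambda-D\}$ has independent terms in $[0,\Lambda]$ and mean at least $e^{-\omega}\rho$. By Chernoff's bound, it is at least $e^{-\omega}\rho/2$, except with probability $\exp(-e^{-\omega}\rho/(8\Lambda))\le e^{-k}$. It therefore suffices to condition on $S_\lambda=X$ for a set $X$ whose complement $Z$ satisfies

$$\eta\sum_{j\in Z}r_j\ge14e^{3\omega}k, \tag{4}$$

and to bound the conditional failure probability by $2^{-k}$.

By supermodularity, $X$ maximizes $F_\lambda$ exactly when no subset and no superset of $X$ is better. The first condition involves only $(a_i)_{i\in X}$. With $y_j=\lambda-a_j-b(j,X)$, the second is

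$$\sum_{j\in B}y_j\ge b(B)\qquad\text{for all }B\subseteq Z. \tag{5}$$

The conditional law of $(y_j)_{j\in Z}$ is thus its original product law, conditioned on (5).

Call $j$ *cheap* if $y_j\le\eta$. Under the product law, let $\pi_J$ be the probability that (5) holds and the set of cheap candidates is $J$. We claim that, for $j\in Z\setminus J$ with $b(j,J)\le\eta/2$,

$$\pi_{J\cup\{j\}}\ge\tfrac12\,\eta\,e^{-3\omega}r_j\,\pi_J. \tag{6}$$

Let $E$ be the set of vectors $y_{-j}$ that satisfy (5) for all $B\not\ni j$ and have cheap set $J$. Then $\pi_J\le\mathbb P(a_j\le\lambda)\,\mathbb P(E)$.

Take a vector in $E$, add $b_{j\ell}$ to $y_\ell$ for each $\ell\in Z\setminus(J\cup\{j\})$, and choose any $y_j\in[\eta/2,\eta]$. The resulting vector has cheap set $J\cup\{j\}$. It satisfies (5) for $B\not\ni j$ because no coordinate has decreased. For $B\ni j$, the added amounts contribute $b(j,B\setminus J)$, and $y_j\ge b(j,J)$, so (5) holds as well.

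The translation has $\ell_1$ norm at most $D$, so the translate of $E$ has probability at least $e^{-\omega}\mathbb P(E)$. The condition $y_j\in[\eta/2,\eta]$ places $a_j$ in an interval of length $\eta/2$ inside $[\lambda-2D,\lambda]$. Its probability is at least $\frac12\eta e^{-2\omega}f_j(\lambda)$. These bounds prove (6).

Suppose that $|J|<2k$. Since $\sum_jb(j,J)\le2kD$, at most $4kD/\eta$ candidates have $b(j,J)>\eta/2$. Together with $J$ itself, at most $6kD/\eta$ candidates are excluded from (6), and their $r_j$ sum to at most $6k\omega/\eta$. By (4),

$$\sum_{j\in Z\setminus J}\pi_{J\cup\{j\}}\ge\tfrac12e^{-3\omega}\big(14e^{3\omega}k-6\omega k\big)\pi_J\ge4k\,\pi_J .$$

Let $P_m=\sum_{|J|=m}\pi_J$. Summing the last inequality gives $(m+1)P_{m+1}\ge4kP_m$, and hence $P_{m+1}\ge2P_m$, for $m<2k$. Thus $\sum_{m<k}P_m\le2^{-k}P_{2k}$. Dividing by the probability of (5) completes the proof. □

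**Proof of Lemma 4.** A family of sets *shatters* $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. A finite family shatters at least as many sets as it has members (Pajor 1985). We bound the probability that $\mathcal N(\lambda,\Gamma)$ shatters a fixed set $I$.

For $B\subseteq I$, let $g(B)=\max\{F_\lambda(S):S\cap I=B\}$. This function is supermodular. For $i\in I$, put

$$w_i=g(\{j\in I:j\le i\})-g(\{j\in I:j<i\}).$$

Then $w_i=a_i-\theta_i$, where $\theta_i\in[\lambda-D,\lambda]$ depends only on $(a_j)_{j\notin I}$. Supermodularity gives $\sum_{i\in B}w_i\ge g(B)-g(\emptyset)$ for every $B\subseteq I$, with equality for $B=I$.

If $I$ is shattered, all values of $g$ lie in an interval of length $\Gamma$. The negative $w_i$ then sum to at least $-\Gamma$, and all the $w_i$ sum to at most $\Gamma$. Hence $\sum_{i\in I}|w_i|\le3\Gamma$.

By Assumption 2,

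$$\int e^{-\beta|z-\theta_i|}f_i(z)\,dz\le\frac{2f_i(\theta_i)}{\beta-\Lambda}\le\frac{4e^\omega f_i(\lambda)}{\beta}.$$

Conditioning on $(a_j)_{j\notin I}$ and applying Markov's inequality, we obtain

$$\mathbb P(I\text{ is shattered})\le e^{3\beta\Gamma}\prod_{i\in I}\frac{4e^\omega f_i(\lambda)}{\beta}.$$

The sum over $I$ is at most $e^{3\beta\Gamma}\prod_i(1+4e^\omega f_i(\lambda)/\beta)$, which gives the result. □

**Proof of Corollary 1.** Here $\varphi=1/(\sqrt{2\pi}\sigma)$, so $\alpha<1$. Choose a constant $A_0\ge2D$ such that $\mathbb P(a_i>A_0-2D)\le\varepsilon/2$ for all $i$. Except with exponentially small probability, fewer than $\varepsilon N$ candidates have $a_i>A_0-2D$. For every $L\ge\varepsilon N$, the fee chosen in Step 2 of the proof of Theorem 2 then lies in $[0,A_0]$.

Let $A=A_0+3D$. Replace the two tails of $f_i$ outside $[-A,A]$ by exponential tails, keeping the density continuous and preserving the mass of each tail. Because the means are bounded, the new densities satisfy Assumptions 1 and 2 with the same $\varphi$ and with fixed $\Lambda$ and $R$. Couple the two instances so that each $a_i$ either has the same value in both or lies in the same tail in both.

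For $\lambda\in[0,A_0]$, we have $\rho(\lambda)=\Omega(N)$. Hence $\Gamma(\lambda)=O(\log^2N/N)$, which is at most $D$ for large $N$. In either instance, every member of $\mathcal N(\lambda,\Gamma(\lambda))$ contains all candidates with $a_i>A$ and none with $a_i<-A$. Otherwise, changing the decision for one candidate would gain more than $D$.

On such sets, the two objectives differ by a constant. The two instances therefore have the same $S_\lambda$ and the same $\mathcal N(\lambda,\Gamma(\lambda))$. Properties (iii) and (1) transfer from the modified instance to the Gaussian one, and Step 3 applies. □

**Proof of Theorem 3.** We reduce from minimum bisection, which is NP-hard (Garey et al. 1976). Fix a rational $D_0\in(1/f(0),D]$, and set $\mu=1-D_0/2$.

*The profit curve of one group.* Define $Q(s)$ by $\mathbb P(\xi_i>Q(s))=s$, and let

$$\psi(s)=\int_0^sQ(x)\,dx+\frac{D_0}{2}(s^2-s),\qquad 0\le s\le1 .$$

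This function is symmetric about $1/2$. On $[1/2,1)$, its second derivative $D_0-1/f(Q(s))$ is nonincreasing and initially positive. Also, $\psi'(1/2)=0$ and $\psi'(s)\to-\infty$ as $s\to1$.

It follows that $\psi$ has exactly two maximizers $s_\pm=(1\pm w)/2$, where $0<w<1$, and that $\psi''(s_\pm)<0$. Writing $\psi^*$ for the maximum, there is a constant $c>0$ with

$$\psi(s)\le\psi^*-c\,\operatorname{dist}(s,\{s_-,s_+\})^2\qquad\text{for all }s\in[0,1]. \tag{7}$$

*The instance.* Take a graph with edge set $E$ and a sufficiently large even number $m$ of vertices. Put $\epsilon=m^{-8}$. For each vertex $v$, create a group of $n$ candidates, so that $N=mn$. Set

$$b_{ij}=\begin{cases}(D_0-\epsilon\deg v)/n&\text{if $i\ne j$ are both in group $v$,}\\ \epsilon/n&\text{if $i,j$ are in adjacent groups,}\\0&\text{otherwise.}\end{cases}$$

These coefficients are nonnegative, and $D_i\le D_0$. Sample the $\xi_i$, and run the assumed algorithm.

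Suppose that a plan promotes a fraction $s_v$ of each group $v$. Its pairwise profit, divided by $n$, is

$$\frac{D_0}2\sum_vs_v^2-\frac\epsilon2\sum_{uv\in E}(s_u-s_v)^2+O(m/n).$$

Within each group, it is best to promote the candidates with the largest $\xi_i$. The sum of these values, divided by $n$, differs from $\int_0^{s_v}Q$ by at most the $L^1$ distance between the empirical and true quantile functions. This equals the $L^1$ distance between the distribution functions, whose expectation is at most

$$n^{-1/2}\int\sqrt{\mathbb P(\xi_i\le z)\,\mathbb P(\xi_i>z)}\,dz=O(n^{-1/2}).$$

The integral is finite by the moment assumption. Thus, with probability at least $0.99$, for all fractions $s=(s_v)$ simultaneously, the best plan with those fractions has profit $n\Phi(s)+O(m\sqrt n)$, where

$$\Phi(s)=\sum_v\big(s_v+\psi(s_v)\big)-\frac\epsilon2\sum_{uv\in E}(s_u-s_v)^2 .$$

*Recovering a bisection.* Let $\chi^*$ be the size of a minimum bisection. Promote $\lfloor ns_+\rfloor$ candidates per group on one side of that bisection and $\lfloor ns_-\rfloor$ per group on the other. This respects the limit $N/2$ and gives

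$$\Phi\ge m/2+m\psi^*-\epsilon w^2\chi^*/2-O(m/n).$$

Choose $n$ polynomial in $m$ and large enough that all the errors above, including the algorithm's error $N^{1-\gamma}$ and the rounding of the samples, total at most $\epsilon/m$ after division by $n$.

Let $s$ now denote the fractions in a successful output, and put $e_v=\operatorname{dist}(s_v,\{s_-,s_+\})$. By (7),

$$\Big(\frac m2-\sum_vs_v\Big)+c\sum_ve_v^2+\frac\epsilon2\sum_{uv\in E}(s_u-s_v)^2\le\frac\epsilon2w^2\chi^*+\frac\epsilon m. \tag{8}$$

All three terms on the left are nonnegative, and the right side is at most $m^{-6}$. Hence $e_v=O(m^{-3})$ and $\sum_vs_v=m/2-O(m^{-6})$.

Let $H=\{v:s_v>1/2\}$. Rounding each $s_v$ to the nearer of $s_\pm$ shows that $w\,\big||H|-m/2\big|=O(m^{-2})$. Thus $H$ defines a bisection. If it cuts $\chi$ edges, then

$$\sum_{uv\in E}(s_u-s_v)^2\ge w^2\chi-O(1/m).$$

Inequality (8) now gives $\chi\le\chi^*+O(1/m)$, so $\chi=\chi^*$. We have found a minimum bisection in polynomial time with probability greater than $0.6$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
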